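# Prediction Gain and Exact Matching Are Equivalent up to Constants in the Classified Nested-Error Model

Claude

*Autonomous unpublished manuscript*

We determine how much can be gained by matching new data to training classes, relative to the best predictor that does no matching. The setting is the normal nested-error model with known parameters and any number of equal-sized new groups from distinct classes. The class indexes may have any joint distribution that is independent of the effects and errors. We prove that the relative reduction in mean squared prediction error is at most twice the probability that a posterior draw finds the exact class when the new groups are doubled in size. Conversely, the reduction is at least a universal constant times that probability when the groups are reduced in size by a universal factor. The converse requires training classes at least as large as the new groups, and a group signal-to-noise ratio above a universal constant. Both bounds hold in finite samples and have versions that involve no prior. We also obtain a distribution-free upper bound, with the best possible constant, when training classes are missing independently at random. Finally, we relate oracle efficiency of prediction to consistency of matching.

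**Key Words.** Classified mixed model prediction, double consistency, matching, mean squared prediction error, pseudo-prior, random effects, Stein's equation

## 1 Introduction

Classified mixed model prediction (CMMP; Jiang *et al.* 2018) assigns a new group of observations to a training class and uses that class to predict the group's mixed effect. Ma and Jiang (2023) brought network information into the assignment through a working prior. They proved that both the match and the prediction are consistent when the group sizes grow much faster than the number of classes. Both papers also argue that prediction can succeed when matching fails, because among many classes some wrong class has nearly the right random effect. This raises a basic question about the method: how much of its benefit depends on finding the exact class?

Consistency cannot answer this question. A large new group can be predicted consistently from its own data, so the benefit of classification has to be measured against that predictor. Moreover, a network typically constrains the indexes of several new groups jointly. We therefore seek an answer that holds for every joint distribution of the indexes.

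Suppose that the training data follow the nested-error regression (NER) model of Battese, Harter and Fuller (1988),

$$y_{iu}=x_{iu}'\beta+\alpha_i+\epsilon_{iu},\qquad 1\le i\le m,\ 1\le u\le k_i,\tag{1}$$

and that there are $n\ge1$ new groups,

$$y^*_{ju}=x_{ju}^{*\prime}\beta+\alpha_{\gamma_j}+\epsilon^*_{ju},\qquad 1\le j\le n,\ 1\le u\le k.\tag{2}$$

The indexes $\gamma_j\in\{1,\dots,m\}\cup\{m+j\}$ are distinct, and $\gamma_j=m+j$ means that group $j$ is unmatched. The effects $\alpha_1,\dots,\alpha_{m+n}\sim N(0,\sigma^2)$, the $N(0,\tau^2)$ errors and the vector $\gamma$ are independent. The true distribution $\pi$ of $\gamma$ is arbitrary. We treat $\beta$, $\sigma^2>0$ and $\tau^2>0$ as known, in order to separate the value of classification from that of parameter estimation. Ma and Jiang's setting corresponds to $n=1$.

Put $s=k\sigma^2/\tau^2$ and $s_i=k_i\sigma^2/\tau^2$, and let

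$$V=\frac1{1+s},\qquad \rho=\sqrt{\frac{s}{1+s}},\qquad r_i=\sqrt{\frac{s_i}{1+s_i}}.$$

Let $X_i$ and $Y_j$ be the means of the residuals $y-x'\beta$ in class $i$ and new group $j$, scaled to have variance one. The target is a mixed effect $\theta_j=x_j^{*\prime}\beta+\alpha_{\gamma_j}$. Its best predictor from the data of group $j$ alone is

$$\theta_j^0=x_j^{*\prime}\beta+\sigma\rho Y_j,\tag{3}$$

with mean squared prediction error (MSPE) $\sigma^2V$. The largest possible relative *gain* from using all the data is

$$G(s)=1-\frac1{n\sigma^2V}\sum_{j=1}^n\mathrm E\{\theta_j-\mathrm E(\theta_j\mid\text{data})\}^2.\tag{4}$$

We measure matching accuracy by

$$q(s)=\frac1n\sum_{j=1}^n\sum_{i=1}^m\mathrm E(M_{ij}^2),\qquad M_{ij}=\mathrm P(\gamma_j=i\mid\text{data}).\tag{5}$$

This is the expected proportion of new groups that a posterior draw assigns to their true training class. It gives no credit for a wrong class, however close its random effect. When we vary $s$, the training sizes and $\pi$ stay fixed.

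Our main result is that there are universal constants $c>0$ and $L>1$ such that

$$c\,q(s/L)\ \le\ G(s)\ \le\ 2\,q(2s)\tag{6}$$

for all $m$, $n$ and $\pi$. The upper bound needs no further condition. The lower bound holds when $\min_i k_i\ge k$ and $s\ge L$. Thus, up to constant factors in value and sample size, the gain from classification is the probability of an exact match. There is no remainder term, so (6) also compares the rates when the two quantities are small.

The closest earlier results concern uniformly distributed permutations. In compound estimation, Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025) bound the advantage of permutation-invariant rules over separable ones, under range or tail conditions on the parameters. Kunisky and Niles-Weed (2022) and Dai, Cullina and Kiyavash (2023) study thresholds for recovering a Gaussian matching, and Fan, Wee and Yang (2026) analyze the posterior in one dimension. Wee *et al.* (2026) show, in a high-dimensional Gaussian model, that matching and estimation of the matched points both fail below the recovery threshold. We know of no earlier two-sided comparison of prediction and matching for arbitrary $\pi$.

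Some of our tools have precedents. Adding noise and then conditioning on it is the device behind the Fisher information inequality (Blachman 1965). Related steps occur in Schramm and Wein (2022) and Mossel *et al.* (2022). The scores in Theorem 1 are, up to scale, the subsampling influences of Feldman and Zhang (2020). Turning accuracy into identification is also the principle of tracing attacks (Dwork *et al.* 2015).

We record three facts for later use. First, the within-group deviations of the residuals are independent of $(X,Y,\alpha,\gamma)$. We may therefore restrict attention to procedures based on $(X,Y)$, an experiment that is defined for every real $s>0$.

Second, given $\gamma$, the coordinates of $(X,Y)$ are standard normal and independent, except that

$$\operatorname{corr}(X_i,Y_j)=c_i:=r_i\rho\quad\text{if }\gamma_j=i.\tag{7}$$

Replacing $X$ by $\lambda X+\sqrt{1-\lambda^2}\,\xi$, with independent standard normal noise $\xi$, therefore has the same effect in law as replacing $\rho$ by $\lambda\rho$. The same is true for $Y$. In particular, $q$ is nondecreasing.

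Third, normal regression gives

$$\mathrm E(\theta_j-\theta_j^0\mid X,Y,\gamma)=\sigma VT_j,\qquad T_j=\sum_{i=1}^m1_{(\gamma_j=i)}\frac{r_i(X_i-c_iY_j)}{1-c_i^2}.\tag{8}$$

Consequently,

$$G(s)=\frac Vn\sum_{j=1}^n\mathrm E\big[\{\mathrm E(T_j\mid X,Y)\}^2\big].\tag{9}$$

In Section 2 we convert predictors into matchers, and in Section 3 we establish the converse. Section 4 treats double consistency and the case of one new group. Section 5 discusses the scope of the results. The proof of the converse is given in the Supplementary Material at the end.

## 2 From prediction to matching

The main inequalities of this section hold for each fixed $\gamma$, so no prior is involved. We write $\mathrm E_\gamma$ for expectation given $\gamma$, and consider predictors with finite MSPE.

### 2.1 A general mixed model

In this subsection only, $X_i$ and $Y_j$ are arbitrary data records and $\theta_j$ is any square-integrable target. We make two assumptions.

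(i) Given $\gamma$, the triples $(X_i,Y_j,\theta_j)$ with $\gamma_j=i$, the remaining $X_i$, and the remaining $(Y_j,\theta_j)$ are independent.

(ii) The law of $(Y_j,\theta_j)$ does not depend on $\gamma$.

These cover generalized linear mixed models with i.i.d. class effects, such as the mixed logistic model considered by Sun *et al.* (2018). Let $\theta_j^0=\mathrm E(\theta_j\mid Y_j)$. Suppose that each training record is available to the predictor with probability $t\in(0,1)$, independently of everything else.

**Theorem 1 (distribution-free bound).** Under these assumptions, for every predictor $\hat\theta_j$ there is a randomized matcher $\hat\gamma_j\in\{1,\dots,m\}$, based on the complete data, such that for every $\gamma$,

$$\mathrm E_\gamma(\theta_j^0-\theta_j)^2-\mathrm E_\gamma(\hat\theta_j-\theta_j)^2\le\frac t{1-t}\,\mathrm E_\gamma\{(\theta_j^0-\theta_j)^21_{(\hat\gamma_j=\gamma_j)}\}.\tag{10}$$

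At $t=1/2$, the theorem says that a predictor can save no more than the error that $\theta_j^0$ makes on the event of an exact match.

*Proof:* Write $\Phi=\theta_j-\theta_j^0$ and $f=\hat\theta_j-\theta_j^0$. The left side of (10) is $2\mathrm E_\gamma(\Phi f)-\mathrm E_\gamma f^2$. Let $I_i$ indicate that record $i$ is available, and set

$$\xi_i=\frac{I_i-t}{\sqrt{t(1-t)}},\qquad a_i=\mathrm E(f\xi_i\mid X,Y),\qquad b=\sqrt{\frac t{1-t}}.$$

The expectation defining $a_i$ is over the indicators only, so it does not involve $\gamma$. Bessel's inequality gives $|a|^2\le\mathrm E(f^2\mid X,Y)$. Choose $\hat\gamma_j=i$ with probability $a_i^2/|a|^2$, and arbitrarily if $a=0$.

If $j$ is unmatched, then $\mathrm E_\gamma(\Phi f)=0$ and (10) holds. Suppose that $\gamma_j=i\le m$. Then $f(1-I_i)$ does not involve $X_i$, so $\mathrm E_\gamma\{\Phi f(1-I_i)\}=0$ by (i) and (ii). Since $1-(1-I_i)/(1-t)=b\xi_i$, we get $\mathrm E_\gamma(\Phi f)=b\,\mathrm E_\gamma(\Phi a_i)$. The left side of (10) is therefore at most

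$$\mathrm E_\gamma(2b\Phi a_i-|a|^2)\le b^2\,\mathrm E_\gamma(\Phi^2a_i^2/|a|^2),$$

where $0/0=0$. □

**Example 1 (the constant is best possible).** Let $X_i=\alpha_i$ be independent fair signs, and let $\gamma$ be a uniform injection into $\{1,\dots,m\}$. Groups $j\ge2$ observe $Y_j=\alpha_{\gamma_j}$. Group 1 has no data, and $\theta_1=\alpha_{\gamma_1}$. Put $R=m-n+1$ and $f=\sum_iI_iX_i-t\sum_{j\ge2}Y_j$. Then

$$\mathrm E(\theta_1f)=t,\qquad \mathrm Ef^2=(n-1)t(1-t)+Rt.$$

If $R\to\infty$ and $R/m\to0$, the best multiple of $f$ reduces the MSPE by $\{1+o(1)\}t/\{(1-t)m\}$.

Let $N_x$ count the classes with sign $x$, and let $R_x$ count those among them not used by groups $2,\dots,n$. Given the complete data, a class with sign $x$ equals $\gamma_1$ with probability $R_x/(RN_x)$. This is $\{1+o_{\rm P}(1)\}/m$, and it is at most $4/m$ outside an event of exponentially small probability. Hence every matcher succeeds with probability at most $\{1+o(1)\}/m$, and the factor $t/(1-t)$ cannot be lowered.

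### 2.2 The NER model

Under (1) and (2), no class has to be missing. It suffices to give the matcher somewhat larger new groups.

A *probabilistic matcher* for group $j$ is a data-dependent vector $w_j=(w_{ij})_{i\le m}$ with $w_{ij}\ge0$ and $\sum_iw_{ij}\le1$. The pseudo-posterior of Ma and Jiang (2023) is an example. Let $z_j=(1_{(\gamma_j=i)})_{i\le m}$ and define

$$S_\gamma(w_j)=\mathrm E_\gamma(|z_j|^2-|w_j-z_j|^2)=\mathrm E_\gamma(2w_j'z_j-|w_j|^2).$$

This is the improvement in the score of Brier (1950) over declaring no match. Its average under $\pi$ is maximized by $w_{ij}=M_{ij}$, with value $\sum_i\mathrm E M_{ij}^2$.

By (8), a predictor $\hat\theta_j=\theta_j^0+\sigma f(X,Y)$ has relative gain

$$G_\gamma(\hat\theta_j):=1-\frac{\mathrm E_\gamma(\hat\theta_j-\theta_j)^2}{\sigma^2V}=2\mathrm E_\gamma(T_jf)-\frac{\mathrm E_\gamma f^2}V.\tag{11}$$

**Theorem 2 (prediction implies matching).** Assume (1) and (2), and let $\kappa>1$. For every predictor $\hat\theta_j$ at $s$ there is a probabilistic matcher $w_j$ at $\kappa s$ such that

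$$G_\gamma(\hat\theta_j)\le\frac\kappa{\kappa-1}S_\gamma(w_j)\quad\text{for every }\gamma.$$

In particular, $G(s)\le\kappa\,q(\kappa s)/(\kappa-1)$ for every $\pi$.

*Proof:* Let $(\tilde X,Y)$ be the data at $\kappa s$, with parameter $\tilde\rho$. Put $\lambda=\rho/\tilde\rho$ and

$$X=\lambda\tilde X+\sqrt{1-\lambda^2}\,\xi,\qquad\text{where }1-\lambda^2=V(1-1/\kappa).\tag{12}$$

By (7), $(X,Y)$ has the law of the data at $s$ under every $\gamma$. Let $a_i=\mathrm E(f\xi_i\mid\tilde X,Y)$, an average over $\xi$ only. Again $|a|^2\le\mathrm E(f^2\mid\tilde X,Y)$. If $\gamma_j=i\le m$, then

$$\mathrm E_\gamma(\xi_i\mid X,Y)=\sqrt{1-\lambda^2}\,\frac{X_i-c_iY_j}{1-c_i^2},$$

so $\mathrm E_\gamma(T_jf)=r_i\mathrm E_\gamma(a_i)/\sqrt{1-\lambda^2}$. If $j$ is unmatched, then $T_j=0$. Set $v_i=|a_i|\sqrt{1-\lambda^2}/V$. In both cases (11) gives

$$G_\gamma(\hat\theta_j)\le\frac V{1-\lambda^2}\,\mathrm E_\gamma(2v'z_j-|v|^2)=\frac\kappa{\kappa-1}\,\mathrm E_\gamma(|z_j|^2-|v-z_j|^2).$$

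Let $w_j$ be the projection of $v$ onto $\{w\ge0:\sum_iw_i\le1\}$. This convex set contains $z_j$, so $|w_j-z_j|\le|v-z_j|$. The last assertion follows by taking the posterior mean as the predictor and averaging over $\gamma$ and $j$. □

## 3 From matching to prediction

The converse is harder. When $q$ is small, almost all proposed matches are wrong, and their contribution to a predictor could cancel that of the few correct ones. For arbitrary $\pi$, there is no independence among the posterior weights to rule this out.

**Theorem 3 (matching implies prediction).** There are universal constants $c>0$ and $L>1$ with the following property. Under (1) and (2), if $\min_ik_i\ge k$ and $s\ge L$, then

$$G(s)\ge c\,q(s/L)\quad\text{for all }m,\ n\text{ and }\pi.$$

One may take $L=2\times10^4$ and $c=10^{-10}$.

We have not tried to optimize the constants. Theorems 2 and 3 together give (6).

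The proof computes matching weights from a blurred copy of the data and combines them with rapidly oscillating functions of the original data. The oscillations of a correct pair stay in phase, while those of a wrong pair nearly average out. The method of Section 2 bounds what remains by the matching accuracy in a slightly richer experiment. It follows that either the gain is large enough or the richer experiment has much greater accuracy. We repeat this at increasing frequencies. Since accuracy is at most one, the second alternative cannot hold forever. The details are in the Supplementary Material.

Because the constants do not depend on $\pi$, the prior can be removed here as well.

**Corollary 1 (prior-free converse).** Under the conditions of Theorem 3, for any probabilistic matchers $w_1,\dots,w_n$ at $s/L$ there are predictors $\hat\theta_1,\dots,\hat\theta_n$ at $s$ such that

$$\sum_jG_\gamma(\hat\theta_j)\ge c\sum_jS_\gamma(w_j)\quad\text{for every }\gamma.$$

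*Proof:* There are finitely many $\gamma$. Let $\mathcal H$ be the $L^2$ space of $f=(f_1,\dots,f_n)$ under the uniform mixture of their data distributions. Let $\Delta_\gamma(f)$ be the left side minus the right side when $\hat\theta_j=\theta_j^0+\sigma f_j$. By (11), $\Delta_\gamma$ is concave and continuous on $\mathcal H$, and $\min_\gamma\Delta_\gamma(f)\to-\infty$ as $\|f\|\to\infty$. Thus $\min_\gamma\Delta_\gamma$ attains its supremum.

The minimax theorem (Sion 1958) allows minimization over a compact convex set to be exchanged with maximization over a convex set, for a continuous convex–concave function. Hence

$$\max_f\min_\gamma\Delta_\gamma(f)=\min_\pi\sup_f\sum_\gamma\pi(\gamma)\Delta_\gamma(f)\ge\inf_\pi n\{G(s)-c\,q(s/L)\}\ge0.\quad\square$$

**Note.** The matchers may come from a misspecified working prior. For instance, fix $a\in(0,1]$ and put weight $a$ on each pseudo-posterior mode computed at $s/L$. Corollary 1 then gives predictors whose average relative gain is at least $ca^2$ at every $\gamma$ for which the expected proportion of correct modes is at least $a$.

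## 4 Double consistency and the case of one new group

### 4.1 Oracle efficiency and consistency of matching

Ma and Jiang (2023) obtain consistency of matching and of prediction under a common set of sufficient conditions. We show that the two are tied together for every $\pi$, once prediction error is measured on the scale $\sigma^2V$.

Let $G^*(s)$ be the value of (4) when $\gamma$ is added to the data. Let

$$\mathcal E(s)=\frac1n\sum_j\min_{\hat\gamma_j}\mathrm P(\hat\gamma_j\ne\gamma_j)$$

be the smallest mismatch rate, where "unmatched" is an allowed answer.

**Theorem 4 (oracle efficiency and matching error).** Assume (1) and (2), with $\min_ik_i\ge k$ and $s\ge1$. For every $\pi$ and $\kappa>1$,

$$\frac{\kappa-1}{18\kappa}\,\mathcal E(\kappa s)\le G^*(s)-G(s)\le16\,\mathcal E(s)\log\frac2{\mathcal E(s)}.$$

Thus consistent matching implies $G^*-G\to0$. Conversely, $G^*-G\to0$ implies consistent matching after any fixed percentage increase in $k$.

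*Proof:* By (8), $G^*(s)-G(s)=(V/n)\sum_j\mathrm E\operatorname{var}(T_j\mid X,Y)$.

For the lower bound, use the coupling (12), and let $\tilde M_{ij}$ be the posterior probabilities at $\kappa s$. Further conditioning reduces the expected variance, so

$$\mathrm E\operatorname{var}(T_j\mid X,Y)\ge\mathrm E\operatorname{var}(T_j\mid\tilde X,Y,\xi)=\mathrm E\Big[\sum_{i\le m}\{1_{(\gamma_j=i)}-\tilde M_{ij}\}\frac{r_i(X_i-c_iY_j)}{1-c_i^2}\Big]^2.$$

The sum is affine in $\xi$, which is independent of $(\tilde X,Y,\gamma)$. Keeping only its linear part, we obtain the lower bound

$$(1-\lambda^2)\sum_{i\le m}\frac{r_i^2}{(1-c_i^2)^2}\,\mathrm E\{\tilde M_{ij}(1-\tilde M_{ij})\}.$$

Now $r_i^2V/(1-c_i^2)=s_i/(1+s+s_i)\in[1/3,1]$, so $V^2r_i^2/(1-c_i^2)^2\ge1/9$. Also, every probability vector $(p_0,\dots,p_m)$ satisfies

$$1-\max_{i\ge0}p_i\le\sum_{i\ge0}p_i(1-p_i)\le2\sum_{i\ge1}p_i(1-p_i).$$

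Together with (12), these facts give the first inequality.

For the upper bound, let $\gamma'$ be a posterior draw and let $J$ be an independent uniform index in $\{1,\dots,n\}$. The event $A=\{\gamma'_J\ne\gamma_J\}$ satisfies $\mathcal E(s)\le\mathrm P(A)\le2\mathcal E(s)$. Let $T'_j$ be $T_j$ evaluated at $\gamma'$. Exchangeability of $\gamma$ and $\gamma'$ gives

$$G^*(s)-G(s)=\tfrac12V\,\mathrm E(T_J-T_J')^2\le2\,\mathrm E(VT_J^21_A).$$

Given $(\gamma,J)$, the variable $\sqrt V\,T_J$ is centered normal with variance at most one. Hence $\mathrm E\exp(VT_J^2/4)\le\sqrt2$. Jensen's inequality, conditionally on $A$, yields $\mathrm E(VT_J^21_A)\le4\mathrm P(A)\log\{\sqrt2/\mathrm P(A)\}$. The second inequality follows. □

### 4.2 One new group

When $n=1$, prediction and matching can be compared on the same data. Let $p(s)=\mathrm E\max_{i\le m}M_{i1}$ be the largest attainable probability of naming the true training class. Write $\pi_i=\mathrm P(\gamma_1=i)$.

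**Corollary 2.** Assume (1) and (2) with $n=1$. Then

$$G(s)\le\frac{3\sqrt3}2\,p(s)\le\frac{3\sqrt3}2\Big\{(1+s)\sum_{i\le m}\pi_i^2\Big\}^{1/2}.$$

Under the conditions of Theorem 3, we also have $G(s)\ge(c/L)\,p(s)^2$.

*Proof:* Given $X$ and $\gamma_1=i$, the unscaled mean residual of the new group is normal. Its mean does not depend on $s$, and its variance is $\sigma^2(1-r_i^2+1/s)$. Its density $h_{i,s}$ therefore satisfies $h_{i,\kappa s}\le\sqrt\kappa\,h_{i,s}$ for $\kappa\ge1$. Since $p(s)=\mathrm E\int\max_i\pi_ih_{i,s}$, we get $p(\kappa s)\le\sqrt\kappa\,p(s)$. Moreover, $p^2\le q\le p$. The two comparisons of $G$ with $p$ now follow from Theorem 2 with $\kappa=3$ and from Theorem 3.

Finally, let $\mathrm E_0$ refer to the unmatched case, and let $\Lambda_i$ be the likelihood ratio of $\gamma_1=i$ against it. Then $p(s)=\mathrm E_0\max_i\pi_i\Lambda_i\le(\sum_i\pi_i^2\mathrm E_0\Lambda_i^2)^{1/2}$, and $\mathrm E_0\Lambda_i^2=1/(1-c_i^2)\le1+s$. □

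For example, let the index be uniform, with $s$ fixed and $m\to\infty$. Arbitrarily close approximate matches are then available, yet the relative gain of every predictor over (3) is at most $O(m^{-1/2})$.

## 5 Conclusion and discussion

In the model (1)–(2), the gain from classification is governed by the probability of an exact match, in the sense of (6). Approximate matches can make CMMP consistent, as Jiang *et al.* (2018) and Ma and Jiang (2023) showed. Their abundance does not by itself give an advantage over (3). Our results also support Ma and Jiang's emphasis on improving the match. Within the constants and conditions of (6), network information about the indexes is worth as much for prediction as it is for exact matching.

Some limits should be noted. The upper bounds apply to predictors that use estimated parameters, but the benchmark (3) and the lower bounds use the true parameters. Corollary 1 is an existence result, and the constants of Theorem 3 are too crude for numerical use. When several new groups are used jointly, we require their classes to be distinct. Finally, we do not know whether the changes of sample size in (6) can be removed.

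## Supplementary Material: Proof of Theorem 3

Random variables may now be complex. For a random scalar or vector $f$, write $\|f\|=(\mathrm E|f|^2)^{1/2}$. Let $\operatorname{cis}x=\cos x+\sqrt{-1}\sin x$.

### S.1 Two lemmas

**Lemma 1.** Let $\mathcal F\subset\mathcal F^+$ be $\sigma$-fields. Let $J$ be a random index such that $M_i=\mathrm P(J=i\mid\mathcal F^+)$ is $\mathcal F$-measurable for $1\le i\le N$. Let $e_1,\dots,e_N$ be $\mathcal F^+$-measurable and, given $\mathcal F$, independent with mean zero and second absolute moment at most $B^2$. Put $e_J=0$ if $J\notin\{1,\dots,N\}$. Then every $\mathcal F^+$-measurable $f$ with $\|f\|<\infty$ satisfies

$$|\mathrm E(e_Jf)|\le B\Big(\sum_i\mathrm EM_i^2\Big)^{1/2}\|f\|.$$

*Proof:* We have $\mathrm E(e_Jf)=\mathrm E(f\sum_iM_ie_i)$ and $\|\sum_iM_ie_i\|^2\le B^2\sum_i\mathrm EM_i^2$. □

We use the following fact about Stein's equation (Chen, Goldstein and Shao 2011, Lemma 2.4). If $|h|\le a$ and $h$ has mean zero under $N(0,1)$, there is an absolutely continuous $\phi$ with

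$$x\phi(x)-\phi'(x)=h(x),\qquad|\phi|\le\sqrt{\pi/2}\,a,\qquad|\phi'|\le2a.\tag{S1}$$

The solution is linear in $h$, so the complex case follows by taking real parts of unimodular multiples of $h$.

**Lemma 2.** Suppose that, given a random element $W$, the real variable $Z'$ has density $\Lambda(\cdot,W)\in[1/A,A]$ with respect to a normal law of variance $v$. Let $0<\mu<1$ and $Z=\mu Z'+\sqrt{1-\mu^2}\,\xi$, where $\xi\sim N(0,1)$ is independent of $(W,Z')$. Put $\vartheta^2=(1-\mu^2)/(\mu^2v+1-\mu^2)$.

If $|\chi(Z,W)|\le a$ and $\mathrm E(\chi\mid W)=0$, then there is a function $e$ such that

$$\mathrm E\{e(Z',\xi,W)\mid Z,W\}=\chi(Z,W)$$

and, for each fixed $(z',w)$,

$$\mathrm E\,e(z',\xi,w)=0,\qquad\|e(z',\xi,w)\|\le4A^2a/\vartheta.$$

*Proof:* Fix $W$. Let $\mathrm E_0$ denote expectation when $\Lambda$ is replaced by one, and put $\bar\Lambda(Z)=\mathrm E_0\{\Lambda(Z')\mid Z\}$. Then $\mathrm E_0(\chi\bar\Lambda)=0$ and $|\chi\bar\Lambda|\le Aa$. Let $N$ be $Z$ standardized under $\mathrm E_0$. It equals $\vartheta\xi$ plus a function of $Z'$.

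Use (S1) to write $\chi\bar\Lambda=N\phi(N)-\phi'(N)$, and set

$$e=\frac{\xi\phi(N)/\vartheta-\phi'(N)}{\Lambda(Z')}.$$

Integration by parts in $\xi$ shows that $e$ has mean zero for fixed $Z'$. The norm bound follows from (S1) and $\vartheta\le1$. Finally, $\mathrm E_0(\xi\mid Z)=\vartheta N$, so $\mathrm E(e\mid Z)=\mathrm E_0(\Lambda e\mid Z)/\bar\Lambda=\chi$. □

### S.2 A sequence of experiments

Let $K=2200$, $L=20000$ and $D=KV$. The assumptions give $D<1/8$, $c_i\ge1-V$ and $1-c_i^2\le2V$. For $\ell=0,1,\dots$, define

$$d_\ell=D(1+2^{-\ell}),\qquad\lambda_\ell=\sqrt{1-d_\ell},\qquad\omega_\ell=5^\ell/\sqrt V,$$

$$\delta_\ell=\tfrac14\exp(-25^\ell),\qquad\varepsilon_\ell=3^\ell\exp(-K25^\ell/64),\qquad B_\ell=60\cdot13^\ell\varepsilon_\ell.$$

Since $\log4080+\ell\log39\le(K/64-25)25^\ell$, we have

$$17B_\ell\le\delta_{\ell+1},\qquad\text{and hence}\qquad\varepsilon_\ell^2\le\delta_\ell/2.\tag{S2}$$

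All the variables below are generated from $(X,Y)$ by independent randomization, without using $\gamma$.

*Blurred data.* Run independent standard Ornstein–Uhlenbeck processes from each $X_i$ and each $Y_j$. Let $X_i^\ell$ and $Y_j^\ell$ be their values at time $-\log\lambda_\ell$. Then $X_i^\ell\mid X_i\sim N(\lambda_\ell X_i,d_\ell)$ and

$$X_i^\ell=\mu_\ell X_i^{\ell+1}+\sqrt{1-\mu_\ell^2}\,\xi_i,\qquad\mu_\ell=\lambda_\ell/\lambda_{\ell+1},$$

with fresh standard normal noise $\xi_i$. The same holds for $Y_j$, with noise $\xi_j^*$.

For a matched pair, either of $X_i^\ell,Y_j^\ell$ has variance $1-\lambda_\ell^4c_i^2\le2d_\ell+2V\le5D$ given the other. Also, $1-\mu_\ell^2\ge D2^{-\ell-1}$. In both of our applications of Lemma 2 we shall therefore have

$$\vartheta^2\ge2^{-\ell}/10.\tag{S3}$$

*Marks.* Given $\gamma$ with $\gamma_j=i\le m$, normal regression gives

$$Y_j=b_{i\ell}X_i+b'_{i\ell}Y_j^\ell+R,\qquad b_{i\ell}=\frac{c_i}{1+\lambda_\ell^2(1-c_i^2)/d_\ell}\in[\tfrac12,1].\tag{S4}$$

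Here $R\sim N(0,u_{i\ell})$ is independent of $(X_i,Y_j^\ell)$, and $u_{i\ell}\le1-c_i^2\le2V$. The numbers $b_{i\ell},b'_{i\ell},u_{i\ell}$ depend only on $i$ and $\ell$.

For every class $i$, draw marks $H_i^0,H_i^1,\dots$ in $[0,2\pi)$, independently given $X_i$, where $H_i^\ell$ has density

$$\{1+\tfrac12\cos(h-\omega_\ell b_{i\ell}X_i)\}/(2\pi).$$

Thus $\mathrm E(\operatorname{cis}H_i^\ell\mid X_i)=\tfrac14\operatorname{cis}(\omega_\ell b_{i\ell}X_i)$. Write $H_i^{<\ell}=(H_i^0,\dots,H_i^{\ell-1})$.

*Open classes.* Let $U_i$ be independent uniform variables on $[0,1]$. Let $O_i^\ell$ be the indicator of $U_i\le1-2^{-\ell-1}$. We call class $i$ open at level $\ell$ if $O_i^\ell=1$.

Let $\mathcal G_\ell$ be generated by $X^\ell$, $Y^\ell$, $O^\ell$ and the marks $H_i^{<\ell}$ of the classes open at level $\ell$. Put

$$M_{ij}^\ell=\mathrm P(\gamma_j=i\mid\mathcal G_\ell),\qquad Q_\ell=\sum_{i\le m,\,j}\mathrm E(M_{ij}^\ell)^2,\qquad Q_\ell^\circ=\sum_{i\le m,\,j}\mathrm E\{O_i^\ell(M_{ij}^\ell)^2\}.$$

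The indicator $O_i^\ell$ is independent of the other variables defining $\mathcal G_\ell$ and of $\gamma$, and opening a class only adds information. By Jensen's inequality, the mean of $(M_{ij}^\ell)^2$ given $O_i^\ell=1$ is at least its mean given $O_i^\ell=0$. Hence

$$Q_\ell\le2Q_\ell^\circ,\qquad Q_\ell\le n.\tag{S5}$$

Level zero has no marks. By (7), it is the original experiment with $\rho$ replaced by $(1-2D)\rho$. Its signal-to-noise ratio $s^\circ$ satisfies $1/(1+s^\circ)\le(4K+1)V$. Thus $1+s^\circ\ge2s/L\ge1+s/L$, and

$$Q_0\ge n\,q(s/L).\tag{S6}$$

### S.3 The inequality between consecutive levels

Put $\Gamma=3\sqrt{2KnG(s)}$. We shall prove that

$$\delta_\ell\sqrt{Q_\ell}\le17\max\big(\Gamma,\ B_\ell\sqrt{Q_{\ell+1}}\big).\tag{S7}$$

Fix $\ell$. Write $\omega,\varepsilon,\delta,O_i,Q^\circ$ for the quantities at level $\ell$, and put $h=B_\ell\sqrt{Q_{\ell+1}}$ and $W_i=(X_i^\ell,H_i^{<\ell})$. Define

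$$A_j=\operatorname{cis}(-\omega Y_j)-\mathrm E\{\operatorname{cis}(-\omega Y_j)\mid Y_j^\ell\},\qquad\psi_i=O_i\{\operatorname{cis}H_i^\ell-\mathrm E(\operatorname{cis}H_i^\ell\mid W_i)\},$$

$$w_{ij}=O_iM_{ij}^\ell\operatorname{cis}(\omega b'_{i\ell}Y_j^\ell),\qquad f_j=\sum_iw_{ij}\psi_i.$$

The centering terms are unchanged by conditioning on $\gamma$, because the law of a single record does not depend on $\gamma$. We bound $\sum_j\mathrm E(A_jf_j)$ from above and below.

**Step 1: upper bound by the gain.** Given $Y_j^\ell$ and $\gamma$, the variable $N=(Y_j-\lambda_\ell Y_j^\ell)/\sqrt{d_\ell}$ is standard normal. By (S1), $A_j=N\phi(N)-\phi'(N)$, where $\phi$ depends on $Y_j^\ell$ and $|\phi|\le3$.

Fix $\gamma$ with $\gamma_j=i\le m$. The mean of $f_j$ given $(X_i,Y_j,Y_j^\ell)$ does not depend on $Y_j$. The law of $X_i$ given $(Y_j,Y_j^\ell)$ is $N(c_iY_j,1-c_i^2)$, and its log density has derivative $\rho T_j$ in $Y_j$. Integration by parts in $N$ gives

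$$\mathrm E_\gamma(A_jf_j)=\rho\sqrt{d_\ell}\;\mathrm E_\gamma\{\phi(N)T_jf_j\}.$$

If $j$ is unmatched, both sides are zero. After averaging over $\gamma$ we may replace $T_j$ by $\mathrm E(T_j\mid X,Y)$, since $\phi(N)f_j$ is a randomized function of $(X,Y)$. The Cauchy–Schwarz inequality, (9) and $d_\ell\le2KV$ yield

$$\Big|\sum_j\mathrm E(A_jf_j)\Big|\le\Gamma\|f\|.\tag{S8}$$

**Step 2: the conditional means are small.** Let $\mathcal K$ be generated by $\gamma$, $Y^\ell$ and all the $W_i$ and $U_i$. It contains $\mathcal G_\ell$. Call a matched pair, or a record without a partner, a *block*. Different blocks, with their auxiliary variables, are independent given $\gamma$, and remain so given $\mathcal K$. We claim that

$$|\mathrm E\{\operatorname{cis}(-\omega Y_j)\mid\mathcal K\}|\le\varepsilon,\qquad|\mathrm E(\operatorname{cis}H_i^\ell\mid\mathcal K)|\le\varepsilon.\tag{S9}$$

Consider a matched pair. Given $(X_i^\ell,Y_j^\ell)$, the pair $(X_i,Y_j)$ is normal, and both coordinates have variance

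$$v=d_\ell\,\frac{1-\lambda_\ell^2c_i^2}{1-\lambda_\ell^4c_i^2}\ge\frac{d_\ell}{1+\lambda_\ell^2}\ge\frac D2.$$

Conditioning also on $H_i^{<\ell}$ multiplies this density by

$$\prod_{l<\ell}\{1+\tfrac12\cos(H_i^l-\omega_lb_{il}X_i)\}$$

and divides it by a constant that is at least $2^{-\ell}$. The product is a linear combination of functions $\operatorname{cis}(\nu X_i)$ with $|\nu|\le\sum_{l<\ell}\omega_l\le\omega/4$. The absolute values of the coefficients sum to at most $(3/2)^\ell$.

Under the normal law, both $\nu X_i-\omega Y_j$ and $(\nu+\omega b_{i\ell})X_i$ have standard deviation at least $\omega\sqrt v/4$. The mean of $\operatorname{cis}$ of either variable therefore has modulus at most $\exp(-\omega^2D/64)$. This proves (S9) for matched pairs. For a record without a partner, the same argument applies with $v=d_\ell$.

Put $\chi_j=\mathrm E(A_j\mid\mathcal K)$ and $\zeta_i=\mathrm E(\psi_i\mid\mathcal K)$. By the tower property and (S9), the centering terms also have modulus at most $\varepsilon$. Hence $|\chi_j|,|\zeta_i|\le2\varepsilon$. Both vanish for a record without a partner.

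**Step 3: the contribution of correct pairs.** Suppose that $\gamma_j=i$. The residual $R$ in (S4) is independent of $X_i$, $Y_j^\ell$ and everything generated from $X_i$. Therefore

$$\mathrm E\{\operatorname{cis}(H_i^\ell-\omega Y_j)\mid\mathcal K\}=\tfrac14\exp(-\omega^2u_{i\ell}/2)\operatorname{cis}(-\omega b'_{i\ell}Y_j^\ell).$$

The real factor in front is at least $\delta$, and the phase cancels that of $w_{ij}$. By (S9) and (S2),

$$\operatorname{Re}\big[w_{ij}\{\mathrm E(A_j\psi_i\mid\mathcal K)-\chi_j\zeta_i\}\big]\ge(\delta-\varepsilon^2)O_iM_{ij}^\ell\ge\tfrac12\delta\,O_iM_{ij}^\ell.$$

If $\gamma_j\ne i$, the expression in braces is zero by independence of the blocks. Now sum over $i,j$ and take expectations. Since $\sum_{i,j}\mathrm E\{O_iM_{ij}^\ell1_{(\gamma_j=i)}\}=Q^\circ$ and $\sum_i\mathrm E(w_{ij}\chi_j\zeta_i)=\mathrm E(\chi_jf_j)$, we obtain

$$\tfrac12\delta Q^\circ\le\Big|\sum_j\mathrm E(A_jf_j)\Big|+\Big|\sum_j\mathrm E(\chi_jf_j)\Big|.\tag{S10}$$

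**Step 4: the remainder.** Let $\mathcal F^+$ be generated by $\mathcal G_{\ell+1}$ and $(X^\ell,Y^\ell,O^\ell)$. The added variables arise from $\mathcal G_{\ell+1}$ by independent randomization, so $\mathrm P(\gamma_j=i\mid\mathcal F^+)=M_{ij}^{\ell+1}$. A class open at level $\ell$ is open at level $\ell+1$. Thus all $w_{ij}$ and $\psi_i$ are $\mathcal F^+$-measurable.

Fix $j$. On $\{\gamma_j=i\}$, the variable $\chi_j$ is a fixed function of $(W_i,Y_j^\ell)$, which we denote by $\chi_{ij}$. Let $\chi_{ij}^0(X_i^\ell,Y_j^\ell)$ be its mean given $(X_i^\ell,Y_j^\ell)$ under the law of a matched pair. Under that law, $\chi_{ij}^0$ has mean zero given $Y_j^\ell$.

Apply Lemma 2 to $\chi_{ij}^0$, with $W=Y_j^\ell$, $Z'=X_i^{\ell+1}$, $A=1$ and $a=2\varepsilon$. Let $e_i^0$ be the resulting function evaluated at $(X_i^{\ell+1},\xi_i,Y_j^\ell)$. Define

$$\eta_i=\frac{1-O_i}{\mathrm P(O_i=0\mid O_i^{\ell+1})},\qquad e_i=(1-\eta_i)\chi_{ij}+\eta_ie_i^0.$$

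If $O_i^{\ell+1}=0$, then $\eta_i=1$ and $e_i$ involves no marks. Hence $e_i$ is $\mathcal F^+$-measurable.

Let $\mathcal F$ be generated by $\mathcal G_{\ell+1}$ and $Y^\ell$. Given $\mathcal F$, the variable $e_i$ is a function of $(\xi_i,O_i)$, and all the $\xi_i$ and $O_i$ are independent. Moreover, $\eta_i$ has conditional mean one and conditional second moment at most $2^{\ell+2}$. So the $e_i$ are conditionally independent with mean zero. By (S3), their conditional $L^2$ norms are at most

$$2^{\ell/2+1}(2\varepsilon+8\varepsilon/\vartheta)\le55\cdot2^\ell\varepsilon\le B_\ell.$$

Fix $\gamma$ with $\gamma_j=i$. When $\eta_i\ne0$, class $i$ is not open at level $\ell$. Thus $\eta_if_j$ depends on the block $(i,j)$ only through $(X_i^\ell,Y_j^\ell,U_i)$. Given these variables, $\chi_{ij}$ and $e_i^0$ both have mean $\chi_{ij}^0$. Hence $\mathrm E_\gamma(\chi_jf_j)=\mathrm E_\gamma(e_if_j)$. Lemma 1 with $J=\gamma_j$, followed by the Cauchy–Schwarz inequality in $j$, gives

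$$\Big|\sum_j\mathrm E(\chi_jf_j)\Big|\le h\|f\|.\tag{S11}$$

**Step 5: the norm of $f$.** Put $C_{ii'}=\sum_jw_{ij}\bar w_{i'j}$ and $F_i=\sum_{i'\ne i}C_{ii'}\bar\psi_{i'}$. We have $|\psi_i|\le2$ and $\sum_i\mathrm EC_{ii}=Q^\circ$. Given $\mathcal K$, the variables $\psi_i$ and $F_i$ are independent. Therefore

$$\|f\|^2\le4Q^\circ+\Big|\sum_i\mathrm E(\zeta_iF_i)\Big|.\tag{S12}$$

The $\gamma_j$ are distinct, so every absolute row sum and column sum of the matrix $w$ is at most one. Its operator norm is thus at most one, and $C_{ii}\le1$. From $F_i=(w\bar f)_i-C_{ii}\bar\psi_i$ we get

$$\|F\|\le\|f\|+2\sqrt{Q^\circ}.\tag{S13}$$

Fix $i$, and let $J$ be the new group matched to it, if there is one. On $\{J=j\}$ we have $\zeta_i=O_i\zeta_i^0(Y_j^\ell,W_i)$. Here $|\zeta_i^0|\le2\varepsilon$, and $\zeta_i^0$ has mean zero given $W_i$ under the law of a matched pair.

Given $X_i$, the density of $H_i^{<\ell}$ relative to the uniform law lies in $[2^{-\ell},(3/2)^\ell]$. By Bayes' formula, the law of $Y_j^{\ell+1}$ given $W_i$ has a density in $[3^{-\ell},3^\ell]$ relative to its normal law given $X_i^\ell$. We may therefore apply Lemma 2 to $\zeta_i^0$, with $W=W_i$, $Z'=Y_j^{\ell+1}$, $A=3^\ell$ and $a=2\varepsilon$. With the resulting function $e$, put

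$$e_j^*=O_i\,e(Y_j^{\ell+1},\xi_j^*,W_i),\qquad1\le j\le n.$$

These variables are $\mathcal F^+$-measurable. Given $\mathcal G_{\ell+1}$, $X^\ell$ and $O^\ell$, they are independent with mean zero and $L^2$ norm at most $8\cdot9^\ell\varepsilon/\vartheta\le B_\ell$.

The variable $F_i$ does not involve $H_i^\ell$. When $\gamma_j=i$, it therefore depends on the block $(i,j)$ only through $(W_i,Y_j^\ell,O_i)$. Hence $\mathrm E(\zeta_iF_i)=\mathrm E(e_J^*F_i)$. Lemma 1 and the Cauchy–Schwarz inequality in $i$ give $|\sum_i\mathrm E(\zeta_iF_i)|\le h\|F\|$.

Combining this with (S12) and (S13), we find $\|f\|^2-4Q^\circ\le h(\|f\|+2\sqrt{Q^\circ})$. That is,

$$\|f\|\le2\sqrt{Q^\circ}+h.\tag{S14}$$

**Step 6: combining the bounds.** By (S8), (S10), (S11) and (S14),

$$\tfrac12\delta Q^\circ\le(\Gamma+h)(2\sqrt{Q^\circ}+h).$$

If both $\Gamma$ and $h$ were less than $\delta\sqrt{Q^\circ}/12$, the right side would be less than $\delta Q^\circ/2$. Hence $\delta\sqrt{Q^\circ}\le12\max(\Gamma,h)$. Now (S5) and $12\sqrt2<17$ give (S7).

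### S.4 Completion of the proof

Let $P_\ell=\delta_\ell\sqrt{Q_\ell}$. By (S7) and (S2),

$$P_\ell\le\max(17\Gamma,\,P_{\ell+1})\quad\text{for every }\ell\ge0.$$

Since $P_\ell\le\delta_\ell\sqrt n\to0$, iteration gives $P_0\le17\Gamma$. Finally, by (S6),

$$q(s/L)\le\frac{Q_0}n\le\frac{17^2\cdot18K}{\delta_0^2}\,G(s)\le10^{10}\,G(s).\qquad\square$$
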